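# Lifted Symplectic Networks without Loss of Derivatives: The Exact Depth for Near-Identity Hölder Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lifted symplectic predictors such as CaLiSym place the $n$ state coordinates and $d-n$ ports of an open system on a section of $\mathbb R^{2d}$ and apply generalized-ridge symplectic layers. Their known spline approximation rate leaves the depth unspecified, contains a residual term, and assumes that the hidden Hamiltonians are smooth enough. We determine the depth at which the layers can be as smooth as the transition they represent. For every non-integer $r>1$, the least number of $C^r$ layers that realizes all transitions $C^r$-close to the identity on a ball is $N(n,d)$. This is the least target dimension of a nonsingular bilinear map on $\mathbb R^n\times\mathbb R^d$ that is symmetric on $\mathbb R^n\times\mathbb R^n$. Returning to the section costs exactly one more layer. Below the threshold, one explicit transition forces a loss of derivatives, of at least one half when $r\ge 7/2$. This holds for all ridge matrices and with any number of extra layers of lower ridge dimension. At the threshold, the spline rate on the section holds for near-identity transitions with no residual term. In the dimensions of the CaLiSym pendulum, quadrotor and quadruped, the thresholds are exactly **8, 28 and 100**, where counting unknown functions suggests 4, 12 and 36.

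## I. Introduction

A learned dynamics model is useful for control when both its predictions and its derivatives are accurate. Structure-preserving networks build such models from simple layers that each respect a geometric law. Their approximation rates are governed by the smoothness of the functions inside those layers. A modeling assumption, however, only describes the smoothness of the observed transition.

CaLiSym, introduced by Papatheodorou, Vaidhyanathan, Ares, Havoutis and Milburn [1], brings symplectic layers to forced and dissipative robots. It embeds the state and ports in a *data section* of a larger phase space, applies a symplectic network, and projects back. For spline layers of degree $r_{\rm spl}$, Appendix C of [1] bounds the $C^s$ error by

$$
\varepsilon_{\rm Henon}+C_{\rm comp}\sum_j G_j^{-(r_{\rm spl}-s)},\tag{1}
$$

where the $G_j$ are grid sizes. The residual $\varepsilon_{\rm Henon}$ does not decrease under grid refinement, the depth is not bounded, and the hidden potentials are assumed sufficiently smooth.

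The CaLiSym rollout only evaluates the network on the data section. This leaves room to improve (1): a fixed number of layers might reproduce a transition there exactly, each layer being as smooth as the transition. We find the least such number for near-identity transitions, the regime of short time steps. Each layer contributes one scalar function, so one expects the answer $n$. The true answer is at least $d$, and it is subject to a topological constraint.

### A. Contributions

Throughout, $r>1$ is not an integer.

- **Exact realization without loss.** On a ball, $N(n,d)$ layers of class $C^r$ realize every transition $C^r$-close to the identity. One more layer gives zero section loss (Theorem 1).
- **A matching lower bound with a gap.** With fewer full-ridge layers, an explicit near-identity $C^r$ transition has no realization of class $C^r$ on any open set. For $r\ge7/2$ it has none of class $C^\rho$ with $\rho>r-\frac12$ (Theorem 2).
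- **A spline rate with no residual.** For near-identity $C^r$ transitions, the $C^s$ error on the section is $O(G^{-(r-s)})$ at the threshold depth (Corollary 4).
- **Exact values.** We evaluate the threshold in the dimensions of all three systems of [1] (Proposition 6).

## II. Related Work

### A. Expressivity of Symplectic Networks

Turaev's approximation by Hénon-like maps [2] underlies the universality of SympNets [3] and the bound (1). Generalized-ridge networks are due to Tapley [4], who proves universality for Hamiltonian flows by splitting. Feng et al. [5] approximate symplectic embeddings by shears. These are density statements in which depth may grow with accuracy. Optimal factor counts are known for symplectic *matrices* [6].

He [7] observes experimentally that widening the potentials at fixed depth does not reduce the error. That paper also studies point-transformation layers, which require a Jacobian solve and lie outside our class. We know of no earlier result giving the optimal depth of ridge networks on a Hölder class of lifted transitions.

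### B. Smoothness of Hidden Functions

The spline rate for Kolmogorov–Arnold networks [8], like (1), presupposes a smooth representation. Vitushkin [9] showed that smooth superpositions can fail to exist when the inner functions have too few variables. That argument compares the sizes of function classes. Here each full layer already depends on all $d$ variables, and the obstruction persists when there are more than twice as many hidden functions as outputs.

### C. Nonsingular Bilinear Maps and Ellipticity

Hopf studied nonsingular symmetric bilinear maps, including polynomial multiplication, in order to embed projective spaces [10]. The Stiefel–Hopf condition [11] restricts their sizes. Wang and Xu [12] identify the number we call $N(d,d)$ with the measurement number of real generalized phase retrieval.

The closest result in spirit is the decomposition lemma of Su and Zhang [13]. There, Radon–Hurwitz numbers govern the number of terms in a linear decomposition with elliptic estimates. Our lower bound concerns a nonlinear composition whose coefficients may depend on the target and may degenerate.

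We use three classical analytic ideas. Avoiding derivative loss through a quadratic fixed-point equation follows Günther [14]. Linearizing around a smoothed map follows Bony [15]. A half-derivative gap between elliptic and non-elliptic estimates is familiar from Hörmander's linear theory [16].

## III. Lifted Predictors and Bilinear Maps

### A. Generalized-Ridge Layers

Fix $1\le n\le d$. We use the base–fiber coordinates $Z=(b,\zeta)\in\mathbb R^d\times\mathbb R^d$ of [1]. The base $b=(x,e)$ consists of the state $x\in\mathbb R^n$ and the ports $e\in\mathbb R^{d-n}$. Write

$$
\pi b=x,\quad \Pi Z=x,\quad \Pi_\zeta Z=\zeta,\quad \sigma(b)=(b,0),\quad
J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
$$

The map $\pi$ is the identity transition. A *layer* is a map

$$
\phi(Z)=Z+JA^\top\nabla K(AZ),\qquad A\in\mathbb R^{m\times2d},\quad AJA^\top=0 .
$$

These are the layers of [1], [4], since the passage to base–fiber coordinates is linear and symplectic. They satisfy $D\phi\,J\,D\phi^\top=J$.

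After a linear substitution in $K$, the rows of $A$ are independent, so $m\le d$. The layer is *full* if $m=d$. It is *of class $C^\rho$*, for $\rho>1$, if $K\in C^{\rho+1}_{\rm loc}(\mathbb R^m)$. Non-integer exponents denote Hölder spaces. A *network* is a finite composition $\Phi=\phi_L\circ\dots\circ\phi_1$, and it is of class $C^\rho$ if every layer is.

### B. The Number $N(n,d)$

A bilinear map $B:\mathbb R^n\times\mathbb R^d\to\mathbb R^N$ is *nonsingular* if $B(\eta,\xi)\ne0$ whenever $\eta\ne0$ and $\xi\neq0$. Let $N(n,d)$ be the least $N$ for which there is a nonsingular $B$ with

$$
B(\eta,\pi^\top\eta')=B(\eta',\pi^\top\eta)\qquad(\eta,\eta'\in\mathbb R^n).\tag{2}
$$

Proposition 6 shows that this number is finite. From now on, $N=N(n,d)$.

## IV. Methods

### A. Problem Setting

A network *realizes* a transition $f:\mathcal U\to\mathbb R^n$, where $\mathcal U\subset\mathbb R^d$, if $\Pi\circ\Phi\circ\sigma=f$ on $\mathcal U$. It does so *with zero section loss* if also $\Pi_\zeta\circ\Phi\circ\sigma=0$ on $\mathcal U$. These conditions express the vanishing of the one-step loss and the section loss of [1].

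### B. The Linearized Problem

The following heuristic explains why $N$ appears. Take $A_\ell=[\,I\ \ S_\ell\,]$. The constraint on $A_\ell$ says that $S_\ell$ is symmetric. To first order, realizing $\pi+v$ means solving

$$
\sum_\ell \pi S_\ell\nabla K_\ell=v .
$$

At frequency $\xi$, layer $\ell$ moves the state only along $\pi S_\ell\xi$. To gain a full derivative, these vectors must span $\mathbb R^n$ for every $\xi\neq0$. This is nonsingularity of $(\eta,\xi)\mapsto(\eta^\top\pi S_\ell\xi)_\ell$.

### C. The Hard Transition

In a nonlinear network the missing frequency direction varies with $b$ and depends on the target. We therefore use spherical waves, whose normals take every direction.

Let $\lambda_j=2^{2^j}$. Let $(c_j,i_j)_{j\ge1}$ take every value in $\mathbb Q^d\times\{1,\dots,n\}$ infinitely often. With $\mathbf e_i$ the standard basis vectors, set

$$
v_r(b)=\sum_{j\ge1}\lambda_j^{-r}\cos\big(\lambda_j|b-c_j|\big)\,\mathbf e_{i_j}.\tag{3}
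$$

The function $\cos|b|$ is smooth and all its derivatives are bounded. Writing $r=p+a$ with $p\in\mathbb N$ and $0<a<1$, we obtain

$$
|D^pv_r(b)-D^pv_r(b')|\le C\sum_j\lambda_j^{-a}\min\{1,\lambda_j|b-b'|\}\le C|b-b'|^a .
$$

Hence $v_r\in C^r(\mathbb R^d,\mathbb R^n)$.

## V. Results

We address three questions.

1. How many layers are needed if no derivative may be lost?
2. What happens to approximation on either side of that depth?
3. What is this depth in the dimensions used in [1]?

### A. The Depth Threshold

**Theorem 1.** *Realization without loss.* Let $r>1$ be a non-integer and $\mathcal D\subset\mathbb R^d$ a closed ball. There are $\varepsilon_0,C>0$ and symmetric matrices $S_1,\dots,S_{N+1}$ with the following property. For every $v\in C^r(\mathcal D,\mathbb R^n)$ with $\|v\|_{C^r}\le\varepsilon_0$, there are layers with $A_\ell=[\,I\ \ S_\ell\,]$ and

$$
\|\nabla K_\ell\|_{C^r(\mathbb R^d)}\le C\|v\|_{C^r(\mathcal D)}
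$$

such that $\phi_N\circ\dots\circ\phi_1$ realizes $\pi+v$ on $\mathcal D$, and $\phi_{N+1}\circ\dots\circ\phi_1$ realizes it with zero section loss.

**Theorem 2.** *Loss below the threshold.* Let $r>1$ be a non-integer and let $\mathcal U\subset\mathbb R^d$ be open and nonempty. Let $f=f_0+\tau v_r$ with $f_0\in C^\infty(\mathcal U,\mathbb R^n)$ and $\tau\ne0$, and assume that $Df$ has rank $n$ on $\mathcal U$. Suppose that $\rho>1$ satisfies

$$
\rho+\min\Big\{\frac12,\ \frac{\rho-1}{\rho+1}\Big\}>r .\tag{4}
$$

Then every network of class $C^\rho$ that realizes $f$ on $\mathcal U$ has at least $N$ full layers. If the section loss is zero, it has at least $N+1$.

Theorem 2 does not restrict the ridge matrices, the size of the Hamiltonians, or the number of layers with $m<d$. Condition (4) holds for $\rho=r$. When $r\ge7/2$, it holds for all $\rho>r-\frac12$.

**Exact depth.** Take $f_0=\pi$ and $\tau$ small. Together, the theorems show that the least number of $C^r$ layers realizing a $C^r$ neighborhood of $\pi$ on a ball is exactly $N$. With zero section loss it is exactly $N+1$.

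Shallower exact realizations do exist if derivatives may be lost.

**Proposition 3.** *Realization with loss.* Let $r>n+1$ be a non-integer and $\mathcal D$ a closed ball. If $\|v\|_{C^r(\mathcal D)}$ is small enough, then $n$ layers of class $C^{r-n}$ realize $\pi+v$ on $\mathcal D$.

### B. Consequences for Approximation

**Corollary 4.** *Spline rate with no residual.* In Theorem 1, fix integers $0\le s<r$ and $r_{\rm spl}\ge\lceil r\rceil+1$, and decrease $\varepsilon_0$ if necessary. Let $\Phi$ be either network given there. For each $G\ge1$, its Hamiltonians can be replaced by tensor-product splines of degree $r_{\rm spl}$, with $G$ intervals per coordinate on a fixed cube, so that the resulting network $\Phi^G$ satisfies

$$
\|\Phi^G\circ\sigma-\Phi\circ\sigma\|_{C^s(\mathcal D)}\le C\|v\|_{C^r(\mathcal D)}\,G^{-(r-s)} .
$$

The constant is independent of $v$ and $G$.

**Corollary 5.** *Error floor for bounded layers.* Let $f,\mathcal U,\rho$ be as in Theorem 2, with $\rho$ a non-integer, and fix $L,M<\infty$. Consider networks with at most $L$ layers, fewer than $N$ of them full, such that each $A_\ell$ has orthonormal rows and

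$$
|\nabla K_\ell(0)|+\|D^2K_\ell\|_{C^{\rho-1}}\le M .
$$

Over these networks, $\inf\|\Pi\circ\Phi\circ\sigma-f\|_{L^2(\mathcal U)}>0$.

### C. Pendulum, Quadrotor and Quadruped Dimensions

**Proposition 6.** *Values of the threshold.* Always $d\le N(n,d)\le n+d-1$. If $d=2^j+2$ and $n\le2^j$ is even, then $N(n,d)=n+d-2$.

All three systems of [1] happen to have dimensions of this form.

| System | $n$ | $d$ | Exact depth $N$ | With zero section loss | Layers used in [1] |
|---|---|---|---|---|---|
| Double pendulum | 4 | 6 | **8** | **9** | 12, with $m=2$ |
| Quadrotor | 12 | 18 | **28** | **29** | 14 |
| Quadruped | 36 | 66 | **100** | **101** | 18 |

Each architecture in the last column has fewer than $N$ full layers. This is a worst-case limitation over a Hölder class, and it does not conflict with good fits to particular robots.

### D. Summary

The number of outputs suffices for exact realization of sufficiently smooth near-identity transitions, while realization without loss requires $N$ layers. Ports raise this cost although they are never predicted. Indeed, Theorem 2 with $n=1$ shows that a single rough output coordinate already requires $d$ full layers.

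If the ports must also be reproduced, apply Theorem 1 with $n=d$ to $(f,e)$. Then at most $2d$ layers give $\Phi(x,e,0)=(f(x,e),e,0)$ for near-identity $f$.

## VI. Conclusion

For near-identity transitions of non-integer smoothness, the bound (1) can be replaced on the data section by a fixed-depth estimate with no residual and no hypothesis on hidden functions. The underlying realization by $C^r$ layers needs exactly $N(n,d)$ of them. Neither learned ridge directions nor additional low-dimensional layers reduce that number.

We have not determined the exact loss below the threshold, the threshold at integer $r$, or the optimal depth far from the identity. The hard transition is a general discrete-time map, as in the approximation statement of [1]. We do not claim that it is the flow of a rigid-body model.

## Appendix A. Exact Realization on the Data Section

**Proof of Theorem 1.** Extend $v$ to a periodic function with comparable $C^r$ norm, using a period cube that contains $\mathcal D$ in its interior. Let $\mathbb T$ be the resulting torus.

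We use the standard multiplier estimate [17, Ch. 2]. If a symbol is smooth away from $0$ and homogeneous of degree $-j$, with $j\in\{0,1\}$, then its multiplier is bounded from $C^a(\mathbb T)$ to $C^{a+j}(\mathbb T)$ for non-integer $a>0$. Its value at frequency $0$ may be arbitrary.

*Step 1: a right inverse.* Choose a nonsingular $B$ with $N$ components satisfying (2). Its $\ell$-th component is $\eta^\top[\,B'_\ell\ \ B''_\ell\,]\xi$ with $B'_\ell$ symmetric. Set

$$
S_\ell=\begin{bmatrix}B'_\ell&B''_\ell\\ (B''_\ell)^\top&0\end{bmatrix},\qquad
\Sigma(\xi)=[\,\pi S_1\xi\ \cdots\ \pi S_N\xi\,].
$$

By nonsingularity, $\Sigma(\xi)$ has rank $n$ for $\xi\neq0$. Put $\Sigma^+=\Sigma^\top(\Sigma\Sigma^\top)^{-1}$.

Let $\mathcal Y=C^r(\mathbb T,\mathbb R^d)^N$. Define $E:\mathcal Y\to C^r(\mathbb T,\mathbb R^n)$ and $R:C^r(\mathbb T,\mathbb R^n)\to\mathcal Y$ by

$$
Ey=\sum_\ell\pi S_\ell y_\ell,\qquad
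\widehat{(Rg)_\ell}(\xi)=\big(\Sigma^+(\xi)\hat g(\xi)\big)_\ell\;\xi .
$$

At frequency $0$, use the value of the symbol at any fixed nonzero vector. The symbol is real, even and homogeneous of degree $0$, so $R$ is bounded and preserves real-valued functions. Writing $\operatorname{curl}z=Dz-Dz^\top$, we have

$$
ER=I,\qquad \operatorname{curl}(Rg)_\ell=0 .\tag{5}
$$

*Step 2: eliminating compositions.* We take as unknowns the gradients $y_\ell=\nabla K_\ell\circ u_\ell$ seen along the section, where $u_\ell$ is the ridge coordinate. For $y\in\mathcal Y$ define

$$
Z_\ell=\Big(b+\sum_{j\le\ell}S_jy_j,\ -\sum_{j\le\ell}y_j\Big),\qquad
u_\ell=A_\ell Z_{\ell-1}=b+\sum_{j<\ell}(S_j-S_\ell)y_j .
$$

The matrix $Du_\ell^\top Dy_\ell$ is symmetric exactly when $\operatorname{curl}y_\ell=Q_\ell(y)$, where

$$
Q_\ell(y)=\sum_{j<\ell}\Big(Dy_\ell^\top(S_j-S_\ell)Dy_j-Dy_j^\top(S_j-S_\ell)Dy_\ell\Big).
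$$

Moreover, $Q_\ell(y)$ is the curl of the periodic field $-\sum_{j<\ell}Dy_j^\top(S_j-S_\ell)y_\ell$. For smooth $y$ this follows by differentiation. For $y\in C^1$ it holds in distributions by approximation.

Let $T=\Delta^{-1}\operatorname{div}$, with the divergence taken row by row. It is bounded from $C^{r-1}$ to $C^r$. The field $T\operatorname{curl}z$ differs from $z$ by a constant and a gradient. Therefore

$$
\operatorname{curl}TQ_\ell(y)=Q_\ell(y).\tag{6}
$$

*Step 3: the fixed point.* Define

$$
\mathcal F(y)=Rv+(I-RE)\big(TQ_\ell(y)\big)_{\ell=1}^N .
$$

Since $C^{r-1}$ is an algebra,

$$
\|\mathcal F(y)-\mathcal F(y')\|_{C^r}\le C\big(\|y\|_{C^r}+\|y'\|_{C^r}\big)\|y-y'\|_{C^r}.
$$

For small $\varepsilon_0$, the map $\mathcal F$ is a contraction of the closed ball of radius $2\|R\|\,\|v\|_{C^r}$ in $\mathcal Y$. By (5) and (6), its fixed point satisfies $Ey=v$ and $\operatorname{curl}y_\ell=Q_\ell(y)$.

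*Step 4: recovering the layers.* For small $\varepsilon_0$, each $u_\ell$ is a $C^r$ diffeomorphism of $\mathbb R^d$ close to the identity. Because $r>1$, the field $y_\ell\circ u_\ell^{-1}$ has $C^r$ norm at most $C\|v\|_{C^r}$. Its Jacobian at $u_\ell(b)$ is

$$
Du_\ell^{-\top}\big(Du_\ell^\top Dy_\ell\big)Du_\ell^{-1},
$$

which is symmetric. Hence $y_\ell\circ u_\ell^{-1}=\nabla K_\ell$ for some $K_\ell$. The corresponding layer sends $Z_{\ell-1}(b)$ to $Z_\ell(b)$, and $\Pi Z_N=\pi+Ey=\pi+v$.

Finally, write $Z_N=(b_N,\zeta_N)$. Symplecticity gives $DZ_N^\top J\,DZ_N=D\sigma^\top J\,D\sigma=0$, so $Db_N^\top D\zeta_N$ is symmetric. The same argument gives $\zeta_N\circ b_N^{-1}=\nabla K_{N+1}$, with the same bound. With $S_{N+1}=0$, this layer sends $(b_N,\zeta_N)$ to $(b_N,0)$. ∎

**Proof of Proposition 3.** Extend $v$ with compact support and take $S_\ell=\mathbf e_\ell\mathbf e_\ell^\top$ for $\ell\le n$. Let $Z_\ell=\phi_\ell\circ\dots\circ\phi_1\circ\sigma$. Suppose that $Z_{\ell-1}-\sigma$ is small in $C^{r-\ell+1}(\mathbb R^d)$, as it is for $\ell=1$. Then $u_\ell=A_\ell Z_{\ell-1}$ is a near-identity diffeomorphism of that class.

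Integrate the $\ell$-th component of $v\circ u_\ell^{-1}$ in the $\ell$-th variable, starting from $0$. Multiply by a fixed cutoff equal to one on the unit neighborhood of $\mathcal D$, and call the result $K_\ell$. It is small in $C^{r-\ell+1}$, so $Z_\ell-\sigma$ is small in $C^{r-\ell}$.

On $\mathcal D$, this layer adds the $\ell$-th component of $v$ to the $\ell$-th base coordinate and fixes the other base coordinates. After $n$ steps the state is $\pi+v$, and all layers are of class $C^{r-n}$. ∎

## Appendix B. The Lower Bound

**Proof of Theorem 2.** Suppose that a network of class $C^\rho$ with $L$ layers violates the conclusion. We construct test functions that detect the waves in (3) more strongly than the network can produce them.

By (4), we can choose $\beta\in(0,2)\setminus\{1\}$ with $\beta<\rho-1$ such that $\gamma=\beta/(\beta+2)$ satisfies $\rho+\gamma>r$. Decrease $\rho$ slightly, if needed, so that it is not an integer and both inequalities remain true. Put $\alpha=\min\{\beta,1\}$, and fix $\epsilon\in(0,1)$ with

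$$
r(1+\epsilon)<\rho+\gamma-\epsilon .\tag{7}
$$

### A. A Missing Direction at Every Point

Let $\Phi_\ell=\phi_\ell\circ\dots\circ\phi_1$. On $\mathcal U$ define

$$
Z_\ell=\Phi_\ell\circ\sigma,\qquad P_\ell=D\Phi_\ell\circ\sigma,\qquad u_\ell=A_\ell Z_{\ell-1}=A_\ell Z_\ell .
$$

Split into blocks of $d$ columns:

$$
A_\ell P_\ell=[\,U_\ell\ \ W_\ell\,],\qquad \Pi P_L=[\,F\ \ F'\,].
$$

Thus $U_\ell=Du_\ell$ and $F=Df$. Since $P_\ell JP_\ell^\top=J$, $A_\ell JA_\ell^\top=0$ and $\Pi J\Pi^\top=0$, the matrices $W_\ell U_\ell^\top$ and $F'F^\top$ are symmetric.

Shrink $\mathcal U$ to a small relatively compact ball around a point that maximizes $\sum_\ell\operatorname{rank}U_\ell$. All these ranks are then constant. Call $\ell$ *regular* if $\operatorname{rank}U_\ell=d$, and *degenerate* otherwise. A regular layer is full, and for it $S_\ell(b)=U_\ell^{-1}W_\ell$ is symmetric.

One of the following cases holds. In each we define an $n\times2d$ matrix $\Gamma(b)$ and an $n\times d$ matrix $H(b)$.

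*Case 1: fewer than $N$ layers are regular.* Set $\Gamma=\Pi$ and $H=F'$.

*Case 2: exactly $N$ layers are regular and the section loss is zero.* Then $\Pi_\zeta P_L=[\,0\ \ P'\,]$ with $P'$ invertible. Fix a regular index $\ell_0$ and set

$$
H=FS_{\ell_0},\qquad \Gamma=\Pi+(H-F')(P')^{-1}\Pi_\zeta .
$$

In both cases $\Gamma P_L=[\,F\ \ H\,]$, the matrix $HF^\top$ is symmetric, and

$$
\Gamma(b')Z_L(b)=f(b)\qquad(b,b'\in\mathcal U).\tag{8}
$$

For regular $\ell$, the identity $P_\ell^{-1}J=JP_\ell^\top$ gives

$$
B_\ell:=\Gamma P_LP_\ell^{-1}JA_\ell^\top U_\ell^{-\top}
=[\,F\ \ H\,]\begin{bmatrix}S_\ell\\-I\end{bmatrix}=FS_\ell-H .\tag{9}
$$

Each $B_\ell F^\top$ is symmetric. Fewer than $N$ of the $B_\ell$ are nonzero, since $B_{\ell_0}=0$ in Case 2.

At each point, $F$ has rank $n$, so there is an invertible $\Lambda$ with $\Lambda\pi^\top=F^\top$. The forms $\eta^\top B_\ell\Lambda\xi$ satisfy (2). By minimality of $N$, they have a common zero with $\eta,\xi\ne0$. Consequently, for each $b\in\mathcal U$ there are unit vectors $\eta(b),\xi(b)$ with

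$$
\eta(b)^\top B_\ell(b)\,\xi(b)=0\qquad\text{for all regular }\ell .\tag{10}
$$

*These vectors can be chosen continuously on a smaller ball.* The tuples of matrices with a common unit zero form a semialgebraic set. By semialgebraic choice and cell decomposition [18, Chs. 3, 6], this set is a finite union of locally closed sets, on each of which a zero can be selected continuously. Their preimages under $b\mapsto(B_\ell(b))_\ell$ are locally closed and cover $\mathcal U$. A locally closed set with empty interior is nowhere dense, so one preimage contains a ball.

Replace $\mathcal U$ by that ball and shrink it further so that:

- $|\eta_i(b)|\ge1/(2\sqrt n)$ on $\mathcal U$ for one fixed index $i$;
- each degenerate $\ell$ has a unit vector field $V_\ell\in C^{\rho-1}$ with $U_\ell V_\ell=0$.

The second property follows from constant rank and Cramer's rule. Fix $c\in\mathcal U\cap\mathbb Q^d$.

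### B. The Test Functions

Let $j\to\infty$ through the indices with $(c_j,i_j)=(c,i)$. All constants below are independent of $j$. Define

$$
\lambda=\lambda_j,\qquad \mu=\lambda^{1/(1+\epsilon)},\qquad \delta=\mu^{-\gamma},\qquad t=\mu^{2\gamma-1},\qquad w=t\delta .
$$

Since $0<\gamma<\frac12$, both $\delta$ and $t$ tend to zero. Also

$$
w\delta=\mu^{-1},\qquad w^\beta=\delta^2,\qquad \mu^{1-\rho}\le\mu^{-\alpha}\le w^\alpha\le\delta .\tag{11}
$$

The continuous map $b\mapsto c+t\xi(b)$ sends the closed ball of radius $t$ about $c$ into itself. By Brouwer's theorem it has a fixed point $b^\circ$. Write $\xi^\circ=\xi(b^\circ)$ and $\eta^\circ=\eta(b^\circ)$. The phase $\theta(b)=|b-c|$ then satisfies $\nabla\theta(b^\circ)=\xi^\circ$. Thus at $b^\circ$ the $j$-th wave oscillates in the missing direction.

We next move slightly away from $b^\circ$ to avoid the directions available to degenerate layers. For a sufficiently small $\kappa=\kappa(L,d)\in(0,1)$, no $L$ slabs of width $8\kappa$ cover the unit ball, by a volume comparison. Hence there is $z$ with $|z|\le1$ and

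$$
|V_\ell(b^\circ)\cdot(\xi^\circ+\delta z)|\ge4\kappa\delta\qquad\text{for all degenerate }\ell .
$$

Let $\mathcal B$ be the ball of radius $\kappa w$ about $b^*=b^\circ+wz$. Its points satisfy $b-c=t(\xi^\circ+\delta z')$ with $|z'-z|\le\kappa$. For large $j$, on $\mathcal B$,

$$
|b-b^\circ|\le2w,\qquad \tfrac t2\le\theta\le2t,\qquad |\nabla\theta-\xi^\circ|\le C\delta,\qquad |D^p\nabla\theta|\le C_pt^{-p},
$$

and $|V_\ell(b^\circ)\cdot\nabla\theta|\ge\frac32\kappa\delta$ for degenerate $\ell$.

Let $X_\ell$ be the Taylor polynomial of $V_\ell$ at $b^\circ$ of degree $\lfloor\beta\rfloor\in\{0,1\}$. On $\mathcal B$ we have $|X_\ell-V_\ell|\le Cw^\beta$ and $|X_\ell-V_\ell(b^\circ)|\le Cw=o(\delta)$. Therefore

$$
|X_\ell\cdot\nabla\theta|\ge\kappa\delta,\qquad |U_\ell X_\ell|\le C\delta^2\qquad\text{on }\mathcal B.\tag{12}
$$

Fix a smooth $\chi\ge0$ of integral one, supported in the open unit ball. Define

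$$
a_0(b)=(\kappa w)^{-d}\chi\Big(\frac{b-b^*}{\kappa w}\Big),\qquad
\langle g\rangle=\int g\,a_0\,e^{-\mathrm i\lambda\theta}\,db .
$$

In the rest of this appendix, $\|\cdot\|$ is the supremum norm on $\mathcal B$. Clearly $|\langle g\rangle|\le\|g\|$.

**Lemma 7.** *Oscillatory estimates.*

(a) If $\|D^pg\|\le C_p\mu^p$ for all $p\ge0$, then $\langle g\rangle=O(\mu^{-q})$ for every $q$. Also $\langle\cos\lambda\theta\rangle\to\frac12$.

(b) If $Y$ is a constant vector with $Y\cdot\xi^\circ=0$ and $g\in C^1$, then $|\langle Y\cdot\nabla g\rangle|\le C|Y|\lambda\delta\|g\|$.

(c) If $\ell$ is degenerate and $g\in C^1$, then

$$
|\langle g\rangle|\le C\delta\|g\|+C(\lambda\delta)^{-1}\|X_\ell\cdot\nabla g\| .
$$

**Proof.** Let $X$ be a smooth field such that $h=X\cdot\nabla\theta$ does not vanish on $\mathcal B$. For $a\in C^1$ compactly supported in $\mathcal B$, integration by parts gives

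$$
\int a\,e^{-\mathrm i\lambda\theta}=\frac1{\mathrm i\lambda}\int\operatorname{div}\Big(\frac{aX}{h}\Big)e^{-\mathrm i\lambda\theta}.\tag{13}
$$

(a) Take $X=\xi^\circ$, so that $h\ge\frac12$. Since $t^{-1}\le w^{-1}\le\mu$, we have $\|D^p(1/h)\|\le C_p\mu^p$ and $\|D^p(ga_0)\|\le C_pw^{-d}\mu^p$. Each use of (13) therefore gains a factor $\mu/\lambda=\mu^{-\epsilon}$, which proves the first claim. For the second, write

$$
\langle\cos\lambda\theta\rangle=\tfrac12+\tfrac12\int a_0e^{-2\mathrm i\lambda\theta}
$$

and apply the same argument with $2\lambda$.

(b) Integrate by parts once. Since $|Y\cdot\nabla\theta|\le C|Y|\delta$, the $L^1$ norm of $Y\cdot\nabla(a_0e^{-\mathrm i\lambda\theta})$ is at most $C|Y|(w^{-1}+\lambda\delta)$. Finally, $w^{-1}=\mu\delta\le\lambda\delta$.

(c) Take $X=X_\ell$. Then $|h|\ge\kappa\delta$, and $\|D^ph\|\le C_pt^{-p}\le C_p\delta w^{-p}$ for $p\ge1$. Hence $\|D^p(1/h)\|\le C_p\delta^{-1}w^{-p}$ for $p\ge0$.

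Define $a_{q+1}=(\mathrm i\lambda)^{-1}\operatorname{div}(a_qX/h)$. Since $\lambda w\delta=\mu^\epsilon$, induction gives $\|D^pa_q\|\le C_{p,q}\,\mu^{-\epsilon q}w^{-d-p}$. Applying (13) to $ga_q$ yields

$$
\int ga_qe^{-\mathrm i\lambda\theta}=\int ga_{q+1}e^{-\mathrm i\lambda\theta}+\frac1{\mathrm i\lambda}\int(X\cdot\nabla g)\frac{a_q}{h}e^{-\mathrm i\lambda\theta}.
$$

The last term is at most $C_q(\lambda\delta)^{-1}\|X\cdot\nabla g\|$ in modulus. Iterate up to a fixed $q$ with $\epsilon q\ge\gamma$. The remaining integral is at most $C\delta\|g\|$ in modulus. ∎

### C. Testing the Network

Multiply each $K_\ell$ by a cutoff equal to one near $u_\ell(\overline{\mathcal U})$. This changes none of the $Z_\ell$ or $P_\ell$ on $\mathcal U$, so we may assume that $K_\ell$ has compact support.

Choose a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,\lceil\rho\rceil$ vanish. Let $\tilde K_\ell$ be the convolution of $K_\ell$ with this kernel at scale $1/\mu$, and put $k_\ell=K_\ell-\tilde K_\ell$. Taylor's theorem gives

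$$
\sup|D^pk_\ell|\le C\mu^{p-\rho-1}\qquad(p=0,1,2).\tag{14}
$$

Define $\tilde\phi_\ell$ and $\tilde Z_\ell$ using the $\tilde K_\ell$. Since $D^2K_\ell$ is bounded, $\sup|D^p\tilde\phi_\ell|\le C_p\mu^{p-1}$ for $p\ge1$. Such bounds are preserved under composition. In particular, $\tilde Z_L$ satisfies the hypothesis of Lemma 7(a).

The differences $\Delta_\ell=Z_\ell-\tilde Z_\ell$ satisfy $\Delta_0=0$ and

$$
\Delta_\ell=JA_\ell^\top\nabla k_\ell(u_\ell)+\tilde\phi_\ell(Z_{\ell-1})-\tilde\phi_\ell(\tilde Z_{\ell-1}).
$$

Hence $\|\Delta_\ell\|\le C\mu^{-\rho}$. For $b\in\mathcal B$, the segment from $Z_{\ell-1}(b)$ to $\tilde Z_{\ell-1}(b)$ lies within $Cw$ of $Z_{\ell-1}(b^\circ)$. By (11) and (14), on that segment

$$
D\tilde\phi_\ell=D\phi_\ell(Z_{\ell-1}(b^\circ))+O(w^\alpha+\mu^{1-\rho})=(P_\ell P_{\ell-1}^{-1})(b^\circ)+O(\delta).
$$

Solving the recursion gives, on $\mathcal B$,

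$$
Z_L=\tilde Z_L+\sum_\ell(P_LP_\ell^{-1})(b^\circ)\,JA_\ell^\top\nabla k_\ell(u_\ell)+O(\delta\mu^{-\rho}).\tag{15}
$$

For regular $\ell$, the chain rule and $U_\ell=U_\ell(b^\circ)+O(w^\alpha)$ give

$$
\nabla k_\ell(u_\ell)=U_\ell(b^\circ)^{-\top}\nabla(k_\ell\circ u_\ell)+O(\delta\mu^{-\rho}).
$$

Multiply (15) by $(\eta^\circ)^\top\Gamma(b^\circ)$ and use (8) and (9). The result is

$$
\eta^\circ\cdot f=\tilde g+\sum_{\ell\ \rm regular}Y_\ell\cdot\nabla(k_\ell\circ u_\ell)+\sum_{\ell\ \rm degenerate}\nu_\ell\cdot\nabla k_\ell(u_\ell)+O(\delta\mu^{-\rho}).
$$

Here $\tilde g=(\eta^\circ)^\top\Gamma(b^\circ)\tilde Z_L$ and $Y_\ell=B_\ell(b^\circ)^\top\eta^\circ$. The vectors $Y_\ell$ and $\nu_\ell$ are constant on $\mathcal B$, and they are bounded in $j$ because $b^\circ\to c$. We test each kind of term.

- **Smooth part.** By Lemma 7(a), $\langle\tilde g\rangle$ decays faster than any power of $\mu$.
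- **Regular layers.** By (10), $Y_\ell\cdot\xi^\circ=0$. Lemma 7(b) and (14) bound the contribution by $C\lambda\delta\mu^{-\rho-1}=C\mu^\epsilon\delta\mu^{-\rho}$.
- **Degenerate layers.** Let $g=\nu_\ell\cdot\nabla k_\ell(u_\ell)$, so that $\|g\|\le C\mu^{-\rho}$. By (12) and (14), the function $X_\ell\cdot\nabla g=\nu_\ell^\top D^2k_\ell(u_\ell)U_\ell X_\ell$ is $O(\delta^2\mu^{1-\rho})$. Lemma 7(c) bounds the contribution by $C\delta\mu^{-\rho}$.

With (7), we conclude that

$$
|\langle\eta^\circ\cdot f\rangle|\le C\mu^{\epsilon-\gamma-\rho}=o(\lambda^{-r}).\tag{16}
$$

### D. Testing the Transition

Now compute the same quantity from $f=f_0+\tau v_r$. Since $\lambda_{j-1}=\lambda^{1/2}\le\mu$, Lemma 7(a) applies to the sum of $f_0$ and the terms of (3) with index below $j$. The terms with index above $j$ sum to $O(\lambda^{-2r})$ uniformly. The $j$-th term gives

$$
\langle\eta^\circ\cdot f\rangle=\tau\,\eta_i^\circ\,\lambda^{-r}\langle\cos\lambda\theta\rangle+o(\lambda^{-r}).
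$$

Since $|\eta_i^\circ|\ge1/(2\sqrt n)$ and $\langle\cos\lambda\theta\rangle\to\frac12$, this contradicts (16). Theorem 2 follows. ∎

## Appendix C. Approximation and Values of the Threshold

**Proof of Corollary 4.** Normalize $K_\ell(0)=0$, and fix a cube containing the unit neighborhood of $\mathcal D$. We use the standard estimate for local spline quasi-interpolation [19]. For $K\in C^{r+1}$ on the cube, there is a spline $K^G$ of the stated degree with

$$
\|K-K^G\|_{C^p}\le C\|K\|_{C^{r+1}}G^{p-r-1}\qquad(0\le p\le s+1).
$$

For small $\varepsilon_0$, the ridge coordinates of both networks stay in the cube. Let $Z_\ell$ and $Z_\ell^G$ be their intermediate states on the section. We show by induction that

$$
\|Z_\ell^G-Z_\ell\|_{C^p(\mathcal D)}\le C\|v\|_{C^r}G^{p-r}\qquad(0\le p\le s).
$$

With $u=A_\ell Z_{\ell-1}$ and $u'=A_\ell Z^G_{\ell-1}$, layer $\ell$ increases the difference by

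$$
JA_\ell^\top\Big[(\nabla K_\ell^G-\nabla K_\ell)\circ u'+\big(\nabla K_\ell\circ u'-\nabla K_\ell\circ u\big)\Big].
$$

The first term obeys the required bound, because $u'$ is bounded in $C^s$. By the chain rule, the second has $C^p$ norm at most

$$
C\|\nabla K_\ell\|_{C^r}\Big(\|u'-u\|_{C^p}+\|u'-u\|_{C^0}^{\min\{1,\,r-p\}}\Big).
$$

Since $r\min\{1,r-p\}\ge r-p$, the induction closes. ∎

**Proof of Corollary 5.** Suppose that the errors of a sequence of such networks tend to zero. Along a subsequence, the depth and ridge dimensions are constant and the matrices $A_\ell$ converge. By the Arzelà–Ascoli theorem, we may also assume that each $\nabla K_\ell$ converges locally in $C^1$. The Hölder bounds pass to the limit. The limit is a network of class $C^\rho$ that realizes $f$ with fewer than $N$ full layers, contrary to Theorem 2. ∎

**Proof of Proposition 6.** If $B$ is nonsingular and $\eta\ne0$, then $B(\eta,\cdot)$ is injective. Thus $N\ge d$.

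For the upper bounds we use Hopf's examples. Regard $\eta$ and $\xi$ as coefficient lists of real polynomials. Multiplication is nonsingular, satisfies (2), and has $n+d-1$ coefficients. If $n$ and $d$ are even, use complex polynomials with $n/2$ and $d/2$ coefficients instead. The product then has $n+d-2$ real coordinates.

The Stiefel–Hopf theorem [11], in the form stated in [12, Theorem 1.1], says the following. If there is a nonsingular bilinear map $\mathbb R^n\times\mathbb R^d\to\mathbb R^{L}$, then $\binom Lk$ is even whenever $L-d+1\le k\le n-1$.

Let $d=2^j+2$ and $n\le2^j$, and take $L=n+d-3$ and $k=n-1$. This $k$ lies in the stated range. Since $n-1<2^j$, Lucas' theorem shows that

$$
\binom Lk=\binom{2^j+n-1}{n-1}
$$

is odd. Hence there is no nonsingular map into $\mathbb R^{n+d-3}$ or any smaller space. For even $n$ this matches the upper bound. ∎
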